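\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Kmin}{\mathcal{K}_{\min}}
\newcommand{\Kmax}{\mathcal{K}_{\max}}

\title{Polyhedral approximation of convex matrix-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every real-valued convex function is a limit of convex piecewise affine functions. We determine exactly which
matrix-valued functions that are convex in the L\"owner order have this property. Such a function, smooth or not, is a
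limit of convex piecewise affine functions if and only if its Hessian is almost everywhere separable, that is, a sum of
tensor products of positive semidefinite matrices. In this case the number of pieces needed is polynomial in the
reciprocal of the error, uniformly in the order of the matrices. If the number of variables and the order are both at
least two, the condition fails generically. It fails for $xx^T$ and for all non-affine operator convex functions. We
also characterise the subdifferentials that are limits of subdifferentials of convex piecewise affine functions. The
criterion holds for every proper ordering cone in a finite dimensional space, and it implies that in two or more
variables polyhedral approximation is always possible precisely when the space is a vector lattice.
\end{abstract}

\section{Introduction}

Convexity in the L\"owner order is the natural notion of convexity for constraints in nonlinear and DC semidefinite
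programming \cite{DolgopolikDC}. Dolgopolik \cite{Dolgopolik} studied nonsmooth functions with this property, described
their subdifferentials in the univariate case, and developed a partial subdifferential calculus. The worked examples in
that paper are piecewise affine, and its calculus rules allow one to assemble matrix-valued functions from real-valued
ones. In classical convex analysis piecewise affine functions approximate all convex functions, and their
subdifferentials approximate all subdifferentials. It is therefore natural to ask how much of the matrix-valued theory
can be reached in this way. For brevity, we call convex piecewise affine functions \emph{polyhedral}.

In the real-valued case one takes the maximum of finitely many affine minorants, and the optimal rate of approximation
goes back to Dudley \cite{Dudley} and Bronshtein and Ivanov \cite{BronshteinIvanov}. This construction has no matrix
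counterpart, since by Kadison's theorem \cite{Kadison} two symmetric matrices have a least upper bound only if they are
comparable. Interpolation does not preserve convexity in two or more variables. Moreover, Chon\'e and Le Meur
\cite{ChoneLeMeur} showed that real-valued polyhedral functions need not be dense if the directions of the mesh are
restricted. Approximation with control of the Hessian on unrestricted meshes was studied by Ambrosio, Brena and Conti
\cite{AmbrosioBrenaConti}, who proved that real-valued piecewise affine functions are dense in energy for the
Hessian--Schatten variation (see also \cite{BabadjianIurlano}). We are not aware of earlier results on the closure of the
set of polyhedral functions for an order that is not a lattice order.

Our main result, Theorem~\ref{thrm:Main}, describes this closure completely. A convex function $F$ is a limit of
polyhedral functions if and only if at almost every point its second derivatives can be written as
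\[
  \partial_i \partial_j F(x) = \sum_s u_s^{(i)} u_s^{(j)} P_s, \qquad u_s \in \R^d, \quad P_s \succeq 0.
\]
This is the real version of separability, i.e. absence of entanglement, in quantum theory \cite{Werner}. No smoothness
is assumed, and the singular part of the second derivative is never an obstruction. When the condition holds, the
approximation converges at a polynomial rate on a fixed sequence of hyperplane arrangements, with constants independent
of the order of the matrices. For smooth functions that satisfy the condition strictly we obtain the optimal rate.

The criterion shows that polyhedral functions form a small part of the matrix-valued theory. They are nowhere dense
among convex functions of several variables, and none of the functions $X^2$, $X^{-1}$, $-\ln X$, $X \ln X$ can be
approximated by them on any open set of matrices of order at least two. On the unit ball of $\R^d$ the convex function
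$|x|^2 I - xx^T$ is at distance exactly $(d-1)/(2d+2)$ from polyhedral functions, so that in high dimension they do no
better than a constant. The class generated from real-valued functions by the rules of \cite{Dolgopolik} has a still
smaller closure. We also characterise the subdifferentials that can be approximated by those of polyhedral functions,
and the identities $A_1 + A_2 = B_1 + B_2$ between convex bodies that can be approximated by identities between
polytopes.

The necessity of the condition follows from the structure of gradient jumps, in the spirit of \cite{ChoneLeMeur}. For
sufficiency we treat the singular part with Alberti's rank-one theorem \cite{Alberti} and then add rapidly oscillating
ridge functions, an idea borrowed from Nash's corrugations \cite{Nash}. They concentrate the Hessian on rational
hyperplanes. Rationality allows us to finish with one interpolation and one explicit scalar correction, which gives
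exact convexity with finitely many pieces.

Section~\ref{sect:Prelim} contains notation and auxiliary facts, and Section~\ref{sect:Construction} contains the basic
construction. The main theorem is proved for general ordering cones in Section~\ref{sect:General} and is specialised to
the L\"owner order in Section~\ref{sect:Matrix}. Subdifferentials and convex bodies are treated in
Section~\ref{sect:Subdiff}.

\section{Preliminaries}
\label{sect:Prelim}

Let $Y \ne \{0\}$ be a finite dimensional real vector space and $K \subset Y$ be a \emph{proper} cone, that is, a closed
convex cone with nonempty interior and $K \cap (-K) = \{0\}$. We write $A \preceq B$ if $B - A \in K$. Fix
$E \in \interior K$ and put
\[
  \|A\| = \min\{ t \ge 0 \mid -tE \preceq A \preceq tE \}.
\]
The principal case is the space $Y = \Sym^{\ell}$ of real symmetric matrices of order $\ell$, with the cone
$K = \Sym^{\ell}_+$ of positive semidefinite matrices and $E = I_{\ell}$. Then $\preceq$ is the L\"owner order and
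$\|\cdot\|$ is the spectral norm. The definition of the norm gives
\begin{equation} \label{eq:PositiveSum}
  \Big\| \sum_s t_s P_s \Big\| \le \max_s |t_s| \, \Big\| \sum_s P_s \Big\| \quad \forall t_s \in \R, \; P_s \in K.
\end{equation}
The Euclidean norm of $x = (x^{(1)}, \ldots, x^{(d)})$ is denoted by $|x|$, and $Q_r = \{ x \mid \dist(x, Q) \le r \}$.
A convex body is a compact convex set with nonempty interior. The set $\Omega \subseteq \R^d$ is always nonempty, open
and convex.

A function $F \colon \Omega \to Y$ is \emph{convex} if
$F(\alpha x + (1-\alpha) y) \preceq \alpha F(x) + (1-\alpha) F(y)$ for all $x, y \in \Omega$ and $\alpha \in [0,1]$. Call
a linear functional $y^*$ on $Y$ a \emph{state} if it is nonnegative on $K$ and $y^*(E) = 1$. States determine the order,
span $Y^*$, and satisfy $\|A\| = \max |y^*(A)|$. In particular, $F$ is convex if and only if $y^* \circ F$ is convex for
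every state. Hence the following standard facts carry over from the real-valued case \cite[Section~10]{Rockafellar}. If
$Q$ is convex, $F$ is convex on $Q_r$ and $\|F\| \le 1$ there, then $F$ is $2/r$-Lipschitz on $Q$. Pointwise convergence
of convex functions on $\Omega$ implies locally uniform convergence.

For proper cones $K_1$ and $K_2$, the minimal tensor product $K_1 \otimes_{\min} K_2$ consists of finite sums of tensors
$A_1 \otimes A_2$ with $A_i \in K_i$. The maximal tensor product $K_1 \otimes_{\max} K_2$ consists of the tensors on which
$y_1^* \otimes y_2^*$ is nonnegative whenever each $y_i^*$ is nonnegative on $K_i$. Both products are proper cones, and the
first is contained in the second. A cone is \emph{simplicial} if it is generated by a basis or, equivalently, if it
defines a lattice order.

\begin{theorem}[{Aubrun, Lami, Palazuelos and Pl\'avala \cite[Theorem~A]{ALPP}}] \label{thrm:ALPP}
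One has $K_1 \otimes_{\min} K_2 = K_1 \otimes_{\max} K_2$ if and only if $K_1$ or $K_2$ is simplicial.
\end{theorem}

We identify $H \in \Sym^d \otimes Y$ with a symmetric array of elements $H_{ij} \in Y$ and write
$H[v] = \sum_{i,j} v^{(i)} v^{(j)} H_{ij}$. Put
\begin{align*}
  \Kmax &= \Sym^d_+ \otimes_{\max} K = \big\{ H \bigm| H[v] \succeq 0 \;\; \forall v \in \R^d \big\}, \\
  \Kmin &= \Sym^d_+ \otimes_{\min} K = \Big\{ \sum_{s=1}^m u_s u_s^T \otimes P_s \Bigm|
  m \in \mathbb{N}, \; u_s \in \R^d, \; P_s \in K \Big\}.
\end{align*}
Elements of $\Kmin$ are called \emph{separable}. A function of class $C^2$ is convex if and only if its Hessian
$F'' = (\partial_i \partial_j F)$ takes values in $\Kmax$.

For an arbitrary convex $F$ the derivative $F'$ has locally bounded variation, so the distributional Hessian $D^2 F$ is a
Radon measure. By Alexandrov's theorem, $F$ has a second order Taylor expansion at almost every $x$, and the Hessian
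$F''(x)$ in this expansion is the density of the absolutely continuous part of $D^2 F$ (apply
\cite[Sections~6.3 and~6.4]{EvansGariepy} to a basis of states). Denote by $\mathcal{S}(\Omega)$ the set of convex
functions $F \colon \Omega \to Y$ such that $F''(x)$ is separable for almost every $x$.

\begin{lemma} \label{lem:Weak}
A convex function $F$ belongs to $\mathcal{S}(\Omega)$ if and only if
\begin{equation} \label{eq:Weak}
  \int_{\Omega} \varphi''(x) \otimes F(x) \, dx \in \Kmin \quad \forall \varphi \in C_c^{\infty}(\Omega), \; \varphi \ge 0.
\end{equation}
In particular, $\mathcal{S}(\Omega)$ is closed under pointwise convergence, and mollifications of its elements have
separable Hessians everywhere.
\end{lemma}

\begin{proof}
Write $D^2 F = F'' dx + H \, d\mu$, where $\mu$ is the total variation of the singular part. Alberti's theorem
\cite{Alberti} states that the density of the singular part of the derivative of a map of locally bounded variation has
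rank one almost everywhere with respect to the variation of that part. Applied to $F'$, it gives
$H_{ij}(x) = u^{(j)} A_i$ for $\mu$-almost every $x$, with a unit vector $u$ and $A_i \in Y$ depending on $x$. By
symmetry, $u^{(j)} A_i = u^{(i)} A_j$. Multiplying by $u^{(j)}$ and summing over $j$ one gets $A_i = u^{(i)} P$ with
$P = \sum_j u^{(j)} A_j$. Thus, $H(x) = uu^T \otimes P$.

For every state $y^*$ and every $v \in \R^d$ the measure $y^*(D^2 F[v])$ is nonnegative, and so is its singular part.
Letting $y^*$ and $v$ run through countable dense sets one obtains $H(x) \in \Kmax$ for $\mu$-almost every $x$. Hence
$P = H(x)[u] \succeq 0$, and $H(x)$ is separable.

The integral in \eqref{eq:Weak} equals $\int \varphi F'' dx + \int \varphi H \, d\mu$. Since $\Kmin$ is a closed convex cone,
\eqref{eq:Weak} holds for $F \in \mathcal{S}(\Omega)$. Conversely, \eqref{eq:Weak} implies that the mollifications of
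$D^2 F$ take values in $\Kmin$, and they converge to $F''$ almost everywhere.
\end{proof}

A locally finite family of hyperplanes divides $\R^d$ into open convex \emph{cells}. The relatively open
$(d-1)$-dimensional faces of the cells are called \emph{walls}. A continuous function $G$ on a convex set $U$ with
nonempty interior is \emph{piecewise affine} if, for some finite family of hyperplanes, it is affine on the intersection
of $U$ with every cell. It is \emph{polyhedral} if it is also convex. Let a wall $\sigma$ meet $\interior U$, let
$u_{\sigma}$ be its unit normal, and let $G'_{\pm}$ be the derivatives of $G$ in the adjacent cells lying in the
directions $\pm u_{\sigma}$. The \emph{jump} $J_{\sigma}(G) = (G'_+ - G'_-) u_{\sigma} \in Y$ does not depend on the
orientation of $u_{\sigma}$.

\begin{lemma} \label{lem:Jumps}
If $G$ is piecewise affine on an open convex set $U$, then
\begin{equation} \label{eq:Jumps}
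  D^2 G = \sum_{\sigma} u_{\sigma} u_{\sigma}^T \otimes J_{\sigma}(G) \; \mathcal{H}^{d-1}|_{\sigma \cap U},
\end{equation}
where $\mathcal{H}^{d-1}$ is the surface measure. The function $G$ is convex if and only if $J_{\sigma}(G) \succeq 0$ for
every wall meeting $U$.
\end{lemma}

\begin{proof}
By continuity, $G'_+ - G'_-$ vanishes on vectors parallel to $\sigma$. Integration by parts on every cell now gives
\eqref{eq:Jumps}. It remains to apply states and recall that a continuous real-valued function on $U$ is convex if and
only if its distributional Hessian is positive semidefinite.
\end{proof}

\begin{lemma} \label{lem:Extension}
Let $G$ be polyhedral on an open convex set $U$.
\begin{enumerate}
\item Let $\Pi \subset U$ be a polytope with $0 \in \interior \Pi$ and Minkowski functional $p$. Suppose that
$G(x) - G'(x) x \succeq 0$ at all points of differentiability. Then, for $q = p$ and for $q = \max\{1, p\}$, the function
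$x \mapsto q(x) G(x/q(x))$, defined as zero where $q(x) = 0$, is polyhedral on $\R^d$.
\item On any compact subset of $U$ the function $G$ coincides with a function that is polyhedral on $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The perspective function $\Phi(x,t) = t G(x/t)$ is convex on the set $\{ t > 0, \; t \ge p(x) \}$. An affine piece
$Vx + B$ of $G$ gives the piece $Vx + tB$ of $\Phi$. By assumption $B \succeq 0$, so $\Phi$ is nondecreasing in $t$. For
$x = \alpha x_1 + (1-\alpha) x_2$ the convexity of $q$ yields
\[
  \Phi(x, q(x)) \preceq \Phi\big(x, \alpha q(x_1) + (1-\alpha) q(x_2)\big)
  \preceq \alpha \Phi(x_1, q(x_1)) + (1-\alpha) \Phi(x_2, q(x_2)).
\]
The case when $q$ vanishes at one of the points follows by continuity. The function $\Phi(x, q(x))$ is piecewise affine,
since $\Phi$ and $q$ are.

For the second statement, enclose the compact set in a polytope $\Pi \subset U$ with nonempty interior and move the origin
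to $\interior \Pi$. For large $c$ the first statement applies to $G + cE$ with $q = \max\{1, p\}$. Subtracting $cE$ from
the resulting function completes the proof.
\end{proof}

\section{Construction of polyhedral functions}
\label{sect:Construction}

For $n \in \mathbb{N}$ let $Z_n$ be the set of nonzero vectors in $\Z^d \cap [-n,n]^d$; it has at most $(3n)^d$ elements.
Let $\mathcal{A}_n$ be the family of hyperplanes
\[
  \{ x \in \R^d \mid \langle \nu, x \rangle = k \}, \qquad \nu \in Z_n, \quad k \in \Z.
\]
These families increase with $n$, every cell lies in a unit cube, and the dilated families satisfy
$m^{-1} \mathcal{A}_n \subseteq \mathcal{A}_{mn}$ for $m \in \mathbb{N}$. Put
\[
  \widehat{n} = d! \, (d! \, n^d)^{d(d+1)}, \qquad q_n(x) = \frac12 \sum_{\nu \in Z_n} \langle \nu, x \rangle^2.
\]

\begin{lemma} \label{lem:Triangulation}
There is a locally finite triangulation $\mathcal{T}_n$ of $\R^d$ such that every simplex lies in the closure of a cell
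of $\mathcal{A}_n$, its facets lie in hyperplanes of $\mathcal{A}_{\widehat{n}}$, and the gradients of its barycentric
coordinates have length at most $\widehat{n}$.
\end{lemma}

\begin{proof}
We use the standard pulling triangulation, which has no new vertices. Enumerate the vertices of all cells. Proceeding by
induction on dimension, triangulate each face by joining its first vertex to the triangulations of those of its facets
that do not contain this vertex.

Each vertex solves a nonsingular system of $d$ equations $\langle \nu, x \rangle = k$. By Cramer's rule its coordinates
have a common denominator not exceeding $d! \, n^d$. Hence for every simplex with vertices $v_0, \ldots, v_d$ there is a
positive integer $D \le (d! \, n^d)^{d+1}$ such that $D v_i \in \Z^d$ for all $i$. The matrix $B$ with columns
$D(v_i - v_0)$ is nonsingular and has integer entries of modulus at most $D$. Let $b_i$ be the $i$-th row of its adjugate
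and $\mu_i = D b_i$. The barycentric coordinate corresponding to $v_i$, $i \ge 1$, is
\[
  \lambda_i(x) = \frac{\langle \mu_i, x \rangle - \langle \mu_i, v_0 \rangle}{\det B}.
\]
Here $\mu_i \in \Z^d \setminus \{0\}$, $|\mu_i| \le d! \, D^d \le \widehat{n}$, $\langle \mu_i, v_0 \rangle \in \Z$ and
$|\det B| \ge 1$. So the hyperplane $\lambda_i = 0$ belongs to $\mathcal{A}_{\widehat{n}}$, and
$|\nabla \lambda_i| \le \widehat{n}$. Renumbering the vertices gives the same conclusion for $\lambda_0$.
\end{proof}

The next proposition is the main step. It converts a smooth function into a polyhedral one, given a decomposition of its
Hessian along finitely many integer directions. We write $\Delta F = \sum_i \partial_i^2 F$.

\begin{proposition} \label{prp:Construction}
Let $U \subset \R^d$ be a bounded open convex set, $h > 0$ and $\rho = h\sqrt{d}$. Suppose that $F$ is of class $C^2$ in a
neighbourhood of $U_{\rho}$,
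\[
  F''(x) = \sum_{\nu \in Z_n} \nu\nu^T \otimes A_{\nu}(x), \quad A_{\nu}(x) \succeq 0 \quad \forall x \in U_{\rho},
\]
and
\[
  \sum_{\nu \in Z_n} |\nu|^2 \, \| A_{\nu}(x) - A_{\nu}(y) \| \le \omega \quad \forall x, y \in U_{\rho}, \; |x - y| \le \rho.
\]
Then for every $\delta \ge 4 d^2 \widehat{n} \omega$ there is a polyhedral function $G \colon U \to Y$ that is affine on the
intersection of $U$ with each cell of $h \mathcal{A}_{\widehat{n}}$ and satisfies
\begin{equation} \label{eq:ConstructionError}
  \big\| G(x) - F(x) - \delta q_{\widehat{n}}(x) E \big\|
  \le h^2 \big( d\omega + \|\Delta F(x)\| + \delta (3\widehat{n})^d \big) \quad \forall x \in U.
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi$ be the piecewise affine interpolant of $t^2/2$ at the integers. It is convex, its derivative jumps by one at
each integer, and $\beta(t) = \psi(t) - t^2/2$ satisfies $0 \le \beta \le 1/8$. Define
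\[
  \widetilde{F}(x) = F(x) + h^2 \sum_{\nu \in Z_n} \beta\big( \langle \nu, x \rangle / h \big) A_{\nu}(x).
\]
The simplices of $h\mathcal{T}_n$ have diameter at most $\rho$. On those that meet $U$, let $L$ be the continuous function
that is affine on every simplex and coincides with $\widetilde{F}$ at the vertices.

We compare $L$ with a convex model. For $a \in U$ put
\[
  M_a(x) = F(a) + F'(a)(x - a) + \frac12 F''(a)[x - a]
  + h^2 \sum_{\nu \in Z_n} \beta\big( \langle \nu, x \rangle / h \big) A_{\nu}(a).
\]
Since $F''(a)[x] = \sum_{\nu} \langle \nu, x \rangle^2 A_{\nu}(a)$, the function $M_a$ differs from
$h^2 \sum_{\nu} \psi(\langle \nu, x \rangle/h) A_{\nu}(a)$ by an affine function. Therefore $M_a$ is convex and is affine on
every simplex of $h\mathcal{T}_n$. By Taylor's formula, for $|x - a| \le \rho$ one has
\[
  \| \widetilde{F}(x) - M_a(x) \| \le \frac12 \rho^2 \omega + \frac18 h^2 \omega \le d h^2 \omega.
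\]
On a simplex containing $a$, with vertices $v_i$ and barycentric coordinates $\lambda_i$, one has
$L - M_a = \sum_{i=0}^d \lambda_i \, (\widetilde{F}(v_i) - M_a(v_i))$. By Lemma~\ref{lem:Triangulation},
$|\nabla \lambda_i| \le \widehat{n}/h$. Hence on this simplex
\begin{equation} \label{eq:Comparison}
  \| L - M_a \| \le d h^2 \omega, \qquad \| (L - M_a)' u \| \le 2 d^2 \widehat{n} h \omega \quad \text{for } |u| = 1.
\end{equation}

A cell of $h\mathcal{A}_{\widehat{n}}$ meets no facet of $h\mathcal{T}_n$, so it lies in a single simplex. Let $\sigma$ be a
wall of $h\mathcal{A}_{\widehat{n}}$ and $a \in \sigma \cap U$. Both cells adjacent to $\sigma$ lie in simplices containing
$a$. From \eqref{eq:Comparison} and the convexity of $M_a$ one obtains
\[
  J_{\sigma}(L) \succeq J_{\sigma}(M_a) - 4 d^2 \widehat{n} h \omega E \succeq - \delta h E.
\]
Now introduce the real-valued function
\[
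  \Psi(x) = h^2 \sum_{\mu \in Z_{\widehat{n}}} \psi\big( \langle \mu, x \rangle / h \big).
\]
All its terms are convex. The wall $\sigma$ lies in a hyperplane $\langle \mu, x \rangle = hk$ with
$\mu \in Z_{\widehat{n}}$ and $k \in \Z$, and the corresponding term has jump $h|\mu| \ge h$ across $\sigma$. Thus, all jumps
of $G = L + \delta \Psi E$ belong to $K$, and $G$ is convex by Lemma~\ref{lem:Jumps}.

Finally, $0 \preceq M_a(a) - F(a) \preceq h^2 \sum_{\nu} |\nu|^2 A_{\nu}(a) = h^2 \Delta F(a)$ and
$0 \le \Psi - q_{\widehat{n}} \le h^2 (3\widehat{n})^d$. Together with the first inequality in \eqref{eq:Comparison}, this
proves \eqref{eq:ConstructionError} at an arbitrary point $a \in U$.
\end{proof}

The directions in a decomposition of a separable Hessian may be irrational and may vary discontinuously. Both
difficulties disappear after a small perturbation.

\begin{lemma} \label{lem:Decomposition}
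Let $S \subseteq \R^d$ and $H \colon S \to \Kmin$. Suppose that all entries $H_{ij}$ are $M$-Lipschitz and bounded by $M$ in
norm. Then for every $n \in \mathbb{N}$ there are functions $A_{\nu} \colon S \to K$, $\nu \in Z_n$, such that
\[
  H(x) + \frac{4 d^2 M}{n} \, I_d \otimes E = \sum_{\nu \in Z_n} \nu\nu^T \otimes A_{\nu}(x) \quad \forall x \in S,
\]
and each $A_{\nu}$ is $C_d M n$-Lipschitz, where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
The functions $\chi_k(x) = \prod_i \max\{0, 1 - |n x^{(i)} - k^{(i)}|\}$, $k \in \Z^d$, form a partition of unity. They are
$n\sqrt{d}$-Lipschitz, their supports have diameter $2\sqrt{d}/n$, and at most $2^d$ of them are nonzero at any point.
Consider only those $k$ for which the support of $\chi_k$ meets $S$, and choose a point $x_k$ in the intersection.

Write $H(x_k) = \sum_s u_s u_s^T \otimes P_s$ with $|u_s| = 1$ and $P_s \succeq 0$. Then
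$\sum_s P_s = \sum_i H_{ii}(x_k)$ has norm at most $dM$. Let $\nu_s \in Z_n \cup \{0\}$ be obtained by rounding the
coordinates of $n u_s$ towards zero, and put
\[
  H^k = \sum_s \nu_s \nu_s^T \otimes n^{-2} P_s = \sum_{\nu \in Z_n} \nu\nu^T \otimes A_{\nu}^k,
\]
where the last expression collects the terms with equal $\nu_s$. Then $A_{\nu}^k \succeq 0$, and by \eqref{eq:PositiveSum}
\[
  \|A_{\nu}^k\| \le dM, \qquad \|H^k_{ij}\| \le dM, \qquad \| H^k_{ij} - H_{ij}(x_k) \| \le 2dM/n.
\]
Consequently, the entries of $R(x) = H(x) - \sum_k \chi_k(x) H^k$ have norm at most $\eta := 4dM/n$ on $S$. Both these
entries and the functions $\sum_k \chi_k A_{\nu}^k$ are Lipschitz with a constant of the form $C_d M n$. It remains to add
to $\sum_k \chi_k H^k$ the identity
\begin{multline*}
  R + d\eta \, I_d \otimes E = \sum_i e_i e_i^T \otimes (\eta E + R_{ii}) \\
  + \frac12 \sum_{i<j} \sum_{\tau = \pm 1} (e_i + \tau e_j)(e_i + \tau e_j)^T \otimes (\eta E + \tau R_{ij}),
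\end{multline*}
where $e_i$ are the canonical basis vectors. All its directions belong to $Z_1$, and all its coefficients belong to $K$.
\end{proof}

\section{Polyhedral approximation: general ordering cones}
\label{sect:General}

We can now prove the main result.

\begin{theorem} \label{thrm:Main}
For a convex function $F \colon \Omega \to Y$ the following statements are equivalent:
\begin{enumerate}
\item[(a)] $F$ is a pointwise limit of polyhedral functions on $\Omega$;
\item[(b)] $F''(x)$ is separable for almost every $x \in \Omega$;
\item[(c)] for every convex body $Q$, every $r > 0$ with $Q_r \subset \Omega$, and every $N \in \mathbb{N}$ there is a
polyhedral function $G_N \colon \R^d \to Y$ that is affine on the intersection of $Q$ with each cell of $\mathcal{A}_N$ and
satisfies
\[
  \max_{x \in Q} \| F(x) - G_N(x) \| \le C N^{-\gamma} \max_{x \in Q_r} \|F(x)\|.
\]
\end{enumerate}
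Here $\gamma > 0$ depends only on $d$, and $C$ depends only on $d$, $Q$ and $r$. In particular, they are independent of
$F$, $Y$, $K$ and $E$.
\end{theorem}

\begin{proof}
Exhausting $\Omega$ by convex bodies shows that (c) implies (a). A polyhedral function has zero Hessian almost everywhere,
so it belongs to $\mathcal{S}(\Omega)$. Hence (a) implies (b) by Lemma~\ref{lem:Weak}.

Suppose that (b) holds. One can assume that $\max_{Q_r} \|F\| = 1$. Below, $C$ stands for various constants depending only
on $d$, $Q$ and $r$. The function $F$ is $8/r$-Lipschitz on $Q_{3r/4}$. Let $k \ge k_0 := \lceil 2 + 4\sqrt{d}/r \rceil$ be an
integer, and let $F_k$ be the convolution of $F$ with a standard mollifier supported in the ball of radius $1/k$. On
$Q_{r/2}$ one has $\|F_k - F\| \le C/k$, and the entries of $F_k''$ are $M$-Lipschitz and bounded by $M$, where $M = Ck^2$. By
Lemma~\ref{lem:Weak}, $F_k''$ takes values in $\Kmin$.

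Apply Lemma~\ref{lem:Decomposition} to $F_k''$ on $Q_{r/2}$ with $n = k^3$. It provides a decomposition of the Hessian of
\[
  \overline{F}(x) = F_k(x) + \frac{2 d^2 M}{n} |x|^2 E,
\]
and $\| \overline{F} - F \| \le C/k$ on $Q_{r/2}$. For every $0 < h \le 1/k$ the function $\overline{F}$ satisfies the
assumptions of Proposition~\ref{prp:Construction} with $U = \interior Q_{r/4}$ and $\omega = C M n^{d+3} h$. Take
$\delta = 4 d^2 \widehat{n} \omega$, and let $G$ be the resulting polyhedral function.

On $U$ one has $q_{\widehat{n}} \le C \widehat{n}^{d+2}$ and $\| \Delta \overline{F} \| \le CM$. Each of the numbers $M$,
$\widehat{n}$, $\omega/h$ and $\delta/h$ is at most $C$ times a power of $k$ whose exponent depends only on $d$. Therefore
\eqref{eq:ConstructionError} gives
\[
  \| G - \overline{F} \| \le \delta q_{\widehat{n}} + h^2 \big( d\omega + CM + \delta (3\widehat{n})^d \big) \le C k^c h
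  \quad \text{on } U,
\]
with $c \in \mathbb{N}$ depending only on $d$. Choose $h = k^{-c-1}$. Then $\|G - F\| \le C/k$ on $U$. Moreover,
$k^{c+1} \widehat{n} \le k^t$ for some $t \in \mathbb{N}$ depending only on $d$, so that
$h\mathcal{A}_{\widehat{n}} \subseteq \mathcal{A}_{k^t}$.

For $N \ge k_0^t$ take $k = \lfloor N^{1/t} \rfloor$ and extend $G$ from $Q$ to $\R^d$ by Lemma~\ref{lem:Extension}. For
smaller $N$ take $G_N = 0$. This proves (c) with $\gamma = 1/t$.
\end{proof}

Only $O(N^{d+1})$ hyperplanes of $\mathcal{A}_N$ meet $Q$, and they divide it into $O(N^{d(d+1)})$ parts. Thus, for fixed
$d$, a convex function either is not a limit of polyhedral functions at all or can be approximated on $Q$ to within
$\varepsilon$ using a number of pieces polynomial in $1/\varepsilon$. The exponent obtained above is far from sharp, but for
strictly separable Hessians the same construction gives the exact order.

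\begin{theorem} \label{thrm:Rate}
Let $F \colon \Omega \to Y$ be a convex function of class $C^2$, and let $F''(x) \in \interior \Kmin$ for all $x$ in a convex
body $Q \subset \Omega$. Denote by $\varepsilon_m$ the infimum of $\max_Q \|F - G\|$ over all polyhedral functions $G$ such that
$Q$ is a union of at most $m$ convex sets on each of which $G$ is affine. Then there are $c_1, c_2 > 0$ such that
\[
  c_1 m^{-2/d} \le \varepsilon_m \le c_2 m^{-2/d} \quad \forall m \in \mathbb{N}.
\]
\end{theorem}

\begin{proof}
Choose $r > 0$ such that $Q_r \subset \Omega$ and $F''(Q_r) \subset \interior \Kmin$. Finite sums
$\sum \nu\nu^T \otimes A_{\nu}$ with $\nu \in \Z^d$ and $A_{\nu} \in K$ are dense in $\Kmin$. By compactness, $F''(Q_r)$ lies in
the interior of a polytope $\mathcal{R}$ whose vertices are such sums, all with directions in one set $Z_n$. Triangulate
$\mathcal{R}$ without new vertices and interpolate the coefficients $A_{\nu}$ affinely on the simplices. This gives
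continuous maps $a_{\nu} \colon \mathcal{R} \to K$ with $H = \sum_{\nu \in Z_n} \nu\nu^T \otimes a_{\nu}(H)$ for all
$H \in \mathcal{R}$.

Fix $\delta > 0$ so small that the Hessian of $F - \delta q_{\widehat{n}} E$ maps $Q_r$ into $\mathcal{R}$. By uniform
continuity, Proposition~\ref{prp:Construction} applies to this function with $U = \interior Q_{r/2}$,
$\omega = \delta/(4d^2\widehat{n})$ and all sufficiently small $h$. It gives $\|G - F\| = O(h^2)$ on $Q$. Since $n$ is fixed,
$O(h^{-d})$ cells of $h\mathcal{A}_{\widehat{n}}$ meet $Q$, and the upper estimate follows.

The lower estimate is proved by the usual volume argument. For a state $y^*$ the Hessian of $y^* \circ F$ is at least
$\kappa I_d$ on $Q$, for some $\kappa > 0$. If $G$ is affine on $[x,y] \subset Q$ and $\|F - G\| \le \varepsilon$, then taking
second differences gives $\kappa |x-y|^2/4 \le 4\varepsilon$. So every piece has volume $O(\varepsilon^{d/2})$, while $m$ pieces
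cover $Q$.
\end{proof}

\begin{remark}
We do not know whether, for a fixed cone, the estimate $\varepsilon_m = O(m^{-2/d})$ holds for all $F \in \mathcal{S}(\Omega)$.
\end{remark}

Call a function \emph{elementary} if it is the sum of an affine function and finitely many terms $f(\cdot) P$, where $f$ is
a real-valued convex function and $P \in K$. The operations considered in \cite[Section~6]{Dolgopolik} are built from sums,
addition of constants, affine substitutions, and linear maps that preserve positive semidefiniteness. Therefore all
functions that they generate from real-valued convex functions are elementary.

\begin{theorem} \label{thrm:Lattice}
Let $d \ge 2$, and let $\mathcal{C}$ be the set of convex functions from $\R^d$ to $Y$ with the topology of locally uniform
convergence. Let $\mathcal{E}$ and $\mathcal{P}$ be the closures of the sets of elementary and polyhedral functions,
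respectively. If $K$ is simplicial, then $\mathcal{E} = \mathcal{P} = \mathcal{C}$. Otherwise,
$\mathcal{E} \subsetneq \mathcal{P} \subsetneq \mathcal{C}$, and $\mathcal{P}$ is nowhere dense in $\mathcal{C}$.
\end{theorem}

\begin{proof}
Polyhedral approximation of real-valued functions gives $\mathcal{E} \subseteq \mathcal{P}$. If $K$ is generated by a basis,
then the coordinates of a convex function in this basis are convex, so the function is elementary.

Let $K$ be non-simplicial. By Theorem~\ref{thrm:ALPP} and the closedness of $\Kmin$, there is
$H \in \interior \Kmax \setminus \Kmin$. Mollifying and adding $\varepsilon |x|^2 E$ shows that smooth convex functions $F$ with
$F''(0) \in \interior \Kmax$ are dense in $\mathcal{C}$. Fix such an $F$ and a smooth function $\chi \colon \R \to [0,1]$ equal
to $1$ on $(-\infty, -2]$ and to $0$ on $[-1, \infty)$. Put $\chi_k(x) = \chi(k^{-1} \ln |x|)$, $\chi_k(0) = 1$, and
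\[
  F_k(x) = F(x) + \frac12 \chi_k(x) \big( H - F''(0) \big)[x].
\]
Then $F_k = F$ for $|x| \ge e^{-k}$, and $F_k \to F$ uniformly. The first and second derivatives of $\chi_k$ are
$O(k^{-1}|x|^{-1})$ and $O(k^{-1}|x|^{-2})$, respectively. Hence
\[
  F_k''(x) = (1 - \chi_k(x)) F''(0) + \chi_k(x) H + O(1/k)
\]
uniformly for $|x| \le e^{-k}$. The segment joining $F''(0)$ and $H$ lies in $\interior \Kmax$, so $F_k$ is convex for large
$k$. Since $F_k'' = H$ near the origin, $F_k \notin \mathcal{P}$ by Theorem~\ref{thrm:Main}. Thus, the closed set
$\mathcal{P}$ is nowhere dense.

It remains to find a polyhedral function outside $\mathcal{E}$. It suffices to do this for $d = 2$, since restrictions of
elementary functions to a plane are elementary. The cone
\begin{equation} \label{eq:SquareCone}
  K_{\square} = \{ a \in \R^4_+ \mid a^{(1)} + a^{(2)} = a^{(3)} + a^{(4)} \}
\end{equation}
is proper and non-simplicial in its linear span. By Theorem~\ref{thrm:ALPP}, in a case due to Namioka and Phelps
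\cite{NamiokaPhelps}, there are $A_1, A_2, B_1, B_2 \in K$ with $A_1 + A_2 = B_1 + B_2$ such that
$(A_1, A_2, B_1, B_2) \notin K_{\square} \otimes_{\min} K$.

Let $u_j = (\cos(j\pi/3), \sin(j\pi/3))$, with indices taken modulo $6$, so that $u_{j-1} + u_{j+1} = u_j$. For a real-valued or
$Y$-valued function $F$ put
\begin{gather*}
  m_j = F(u_{j-1}) + F(u_{j+1}) - F(u_j) - F(0), \quad
  s = \sum_{j=0}^5 \big( F(u_j) + F(0) - 2F(u_j/2) \big), \\
  T(F) = (m_1 + s, \; m_2 + s, \; m_4 + s, \; m_5 + s).
\end{gather*}
The map $T$ is linear and continuous, and it vanishes on affine functions. One always has
$m_1 + m_2 = F(u_0) + F(u_3) - 2F(0) = m_4 + m_5$. If $F$ is real-valued and convex, then
$m_j \ge 2F(u_j/2) - F(u_j) - F(0) \ge -s$, so $T(F) \in K_{\square}$. It follows that
$T(\mathcal{E}) \subseteq K_{\square} \otimes_{\min} K$.

Let $G$ be linear on each sector generated by $u_j$ and $u_{j+1}$, with the values
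\[
  0, \quad 0, \quad A_1, \quad A_1 + A_2, \quad A_2 + B_2, \quad A_2
\]
at $u_0, \ldots, u_5$. For this function $s = 0$ and $(m_0, \ldots, m_5) = (A_2, A_1, A_2, B_2, B_1, B_2)$. Its jump across the
ray through $u_j$ is $2m_j/\sqrt{3}$, so $G$ is polyhedral by Lemma~\ref{lem:Jumps}. But $T(G) = (A_1, A_2, B_1, B_2)$, and
therefore $G \notin \mathcal{E}$.
\end{proof}

\section{Polyhedral approximation: matrix-valued case}
\label{sect:Matrix}

In this section $Y = \Sym^{\ell}$ carries the L\"owner order, which is not a lattice order for $\ell \ge 2$. The Hessian of
$F$ can be viewed as a symmetric block matrix $[\partial_i \partial_j F]_{i,j=1}^d$ of order $d\ell$. Convexity requires its
quadratic form to be nonnegative only on vectors $v \otimes z$. For two variables or for matrices of order two, our
criterion is simply nonnegativity on all vectors.

\begin{corollary} \label{crlr:Block}
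If $F \colon \Omega \to \Sym^{\ell}$ is a pointwise limit of polyhedral functions, then for almost every $x \in \Omega$
\begin{equation} \label{eq:Block}
  \sum_{i,j=1}^d \langle z_i, \partial_i \partial_j F(x) z_j \rangle \ge 0 \quad \forall z_1, \ldots, z_d \in \R^{\ell}.
\end{equation}
If $\min\{d, \ell\} = 2$, then every convex function satisfying \eqref{eq:Block} almost everywhere is such a limit.
\end{corollary}

\begin{proof}
Separable block matrices are positive semidefinite, so the first statement follows from Theorem~\ref{thrm:Main}. Let
$\min\{d, \ell\} = 2$, and suppose that $H \in \Sym^d \otimes \Sym^{\ell}$ is positive semidefinite but not separable. Then there
is a linear functional $W$ that is nonnegative on $\Kmin$ and satisfies $W(H) < 0$. By Calder\'on's theorem \cite{Calderon},
every nonnegative biquadratic form on $\R^2 \times \R^m$ is a sum of squares of bilinear forms. Hence
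$W(vv^T \otimes zz^T) = \sum_k \langle b_k, v \otimes z \rangle^2$ for some $b_k \in \R^{d\ell}$. The tensors $vv^T \otimes zz^T$
span $\Sym^d \otimes \Sym^{\ell}$, so $W(H) = \sum_k \langle b_k, H b_k \rangle \ge 0$, a contradiction. It remains to apply
Theorem~\ref{thrm:Main}.
\end{proof}

\begin{corollary}
For every convex $F \colon \Omega \to \Sym^{\ell}$ the function $F + \frac12 (\trace F) I_{\ell}$ is a pointwise limit of
polyhedral functions. For any $d, \ell \ge 2$ the constant $\frac12$ cannot be decreased.
\end{corollary}

\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^{\ell}$. The functions $F_g(\cdot) = \langle g, F(\cdot) g \rangle$ are convex, and
$F + \frac12 (\trace F) I_{\ell} = \frac12 \mathbb{E}[F_g \, gg^T]$. The Hessian $\frac12 \mathbb{E}[F_g''(x) \otimes gg^T]$ of this
function is separable wherever $F''(x)$ exists, so Theorem~\ref{thrm:Main} applies.

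For the second statement let $F(x) = yy^T$ with $y = x^{(1)} e_1 + x^{(2)} e_2 \in \R^{\ell}$. This function is convex, since
$\langle z, F(x) z \rangle = \langle z, y \rangle^2$. For $F + c (\trace F) I_{\ell}$, with $z_1 = e_2$, $z_2 = -e_1$ and all other
$z_i$ equal to zero, the sum in \eqref{eq:Block} equals $4c - 2$.
\end{proof}

In particular, $xx^T$ is not a limit of polyhedral functions for $d \ge 2$. The same is true of the classical convex
functions of a matrix argument. The next theorem covers every non-affine operator convex function (see
\cite[Chapter~V]{Bhatia}), including $t^2$, $1/t$, $-\sqrt{t}$, $-\ln t$ and $t \ln t$.

\begin{theorem}
Let $\ell \ge 2$, and let $f$ be a smooth function on an open interval $J$ with $f'' > 0$. There is no nonempty open convex set
of matrices $X \in \Sym^{\ell}$ with spectra in $J$ on which $X \mapsto f(X)$ is a pointwise limit of polyhedral functions.
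\end{theorem}

\begin{proof}
Suppose that such a set exists. It contains a matrix $X$ with distinct eigenvalues $\lambda_i$ and orthonormal eigenvectors
$w_i$. Near the origin of $\R^2$ the function
\[
  \Phi(s,t) = f\big( X + s w_1 w_1^T + t (w_1 w_2^T + w_2 w_1^T) \big)
\]
is smooth and is a limit of polyhedral functions. By Corollary~\ref{crlr:Block} and continuity, its block Hessian at the
origin is positive semidefinite. Put $\Phi_{ij} = \langle w_i, \Phi w_j \rangle$. One has $\Phi_{22}(s,0) = f(\lambda_2)$, and the
formula for the derivative of a matrix function \cite[Section~V.3]{Bhatia} gives
\[
  \partial_t \Phi_{21}(s,0) = \frac{f(\lambda_1 + s) - f(\lambda_2)}{\lambda_1 + s - \lambda_2}
  = \int_0^1 f'\big( \lambda_2 + \tau (\lambda_1 + s - \lambda_2) \big) \, d\tau.
\]
Thus, $\partial_s^2 \Phi_{22} = 0$ and $\partial_s \partial_t \Phi_{21} > 0$ at the origin. The principal minor
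$\partial_s^2 \Phi_{22} \cdot \partial_t^2 \Phi_{11} - (\partial_s \partial_t \Phi_{21})^2$ of the block Hessian is therefore
negative, a contradiction.
\end{proof}

The obstruction can be as large as possible. The next function takes values between $0$ and $I_d$ on the unit ball, so
the constant $I_d/2$ approximates it with error $1/2$.

\begin{theorem}
Let $d = \ell \ge 2$, and let $B$ be the closed unit ball of $\R^d$. The function $F(x) = |x|^2 I_d - xx^T$ is convex, and
\[
  \inf \Big\{ \max_{x \in B} \|F(x) - G(x)\| \Bigm| G \text{ is polyhedral on } B \Big\} = \frac{d-1}{2(d+1)}.
\]
\end{theorem}

\begin{proof}
For each $z$ the function $\langle z, F(x) z \rangle = |x|^2 |z|^2 - \langle x, z \rangle^2$ is a nonnegative quadratic form in
$x$. Hence $F$ is convex.

Let $G$ be polyhedral on $B$. By \eqref{eq:Jumps}, the distribution $\sum_{i,j} \partial_i \partial_j G_{ij}$ is a nonnegative
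measure in $\interior B$, with density $\langle u_{\sigma}, J_{\sigma}(G) u_{\sigma} \rangle$ on a wall $\sigma$. We test it with
mollifications of the cone $\max\{0, t - |x|\}$, $0 < t < 1$, which also appears as an extremal function in
\cite{AmbrosioBrenaConti}. With $\theta = x/|x|$, the distributional Hessian of the cone is
\[
  \theta\theta^T \, \mathcal{H}^{d-1}|_{\{|x| = t\}} - |x|^{-1} (I_d - \theta\theta^T) \, dx|_{\{|x| < t\}}.
\]
Since $G$ is continuous, one can remove the mollification and let $t \to 1$ to obtain
\[
  \Lambda(G) := \int_{\partial B} \langle \theta, G\theta \rangle \, d\mathcal{H}^{d-1}
  - \int_B \frac{\trace\big( (I_d - \theta\theta^T) G \big)}{|x|} \, dx \ge 0.
\]
Let $s$ be the area of $\partial B$. Since $(d-1) \int_B |x|^{-1} dx = s$, one has $|\Lambda(R)| \le 2s \max_B \|R\|$ for every
continuous $R$. Also, $\Lambda(F) = -(d-1) \int_B |x| \, dx = -s(d-1)/(d+1)$. Therefore
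\[
  2s \max_B \|G - F\| \ge \Lambda(G) - \Lambda(F) \ge s \, \frac{d-1}{d+1},
\]
which is the lower estimate.

For the upper estimate let $u$ be uniformly distributed on $\partial B$. The function
\[
  F_0(x) = \frac{d(d+2)}{d+1} \, \mathbb{E}\big[ \langle u, x \rangle^2 (I_d - uu^T) \big] = |x|^2 I_d - \frac{2}{d+1} xx^T
\]
has a separable Hessian. By Theorem~\ref{thrm:Main}, $F_0 - \frac{d-1}{2(d+1)} I_d$ is a uniform limit of polyhedral functions
on $B$. It differs from $F$ by $\frac{d-1}{d+1} (xx^T - \frac12 I_d)$, whose norm on $B$ is at most $\frac{d-1}{2(d+1)}$.
\end{proof}

\section{Approximation of subdifferentials}
\label{sect:Subdiff}

We return to a general proper cone. The subdifferential $\partial F(x)$ of a convex function $F \colon \R^d \to Y$ consists of
all linear maps $V \colon \R^d \to Y$ with $F(y) - F(x) \succeq V(y - x)$ for all $y$. Applying states shows that the
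directional derivative $P = F'(x; \cdot)$ exists, is convex and positively homogeneous, and
\begin{equation} \label{eq:Subdiff}
  \partial F(x) = \{ V \mid Vv \preceq P(v) \;\; \forall v \in \R^d \}.
\end{equation}
This set is compact. Moreover, for every $v$ there is $V \in \partial F(x)$ with $Vv = P(v)$. Indeed, if $P$ is differentiable
at $v$, then $V = P'(v)$ has this property by homogeneity and convexity. The general case follows from the density of such
points and compactness.

\begin{theorem} \label{thrm:Subdiff}
Let $F \colon \R^d \to Y$ be convex, $x \in \R^d$ and $P = F'(x; \cdot)$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\partial F(x)$ is a limit in the Hausdorff metric of subdifferentials $\partial G_k(x_k)$ of polyhedral functions;
\item[(b)] $P$ is a pointwise limit of positively homogeneous polyhedral functions;
\item[(c)] $P''(v)$ is separable for almost every $v \in \R^d$.
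\end{enumerate}
These statements always hold if $d \le 2$.
\end{theorem}

\begin{proof}
Let (a) hold, and let $\eta_k$ be the Hausdorff distance between $\partial F(x)$ and $\partial G_k(x_k)$ in the operator norm. The
functions $P_k = G_k'(x_k; \cdot)$ are polyhedral and positively homogeneous. Given $v$, choose $V \in \partial F(x)$ with
$Vv = P(v)$ and a nearest $V_k \in \partial G_k(x_k)$. Then
$P(v) \preceq V_k v + \eta_k |v| E \preceq P_k(v) + \eta_k |v| E$. By symmetry, $\|P(v) - P_k(v)\| \le \eta_k |v|$, which proves
(b). By Theorem~\ref{thrm:Main}, (b) implies (c).

Let (c) hold and $\varepsilon > 0$. By Theorem~\ref{thrm:Main} there is a polyhedral function $G$ on $\R^d$ with
$\|G - P\| \le \varepsilon$ on $[-4,4]^d$. At points of differentiability $v \in (-2,2)^d$, convexity gives
\[
  G(v) - G'(v) v \succeq 2G(v) - G(2v) \succeq -3\varepsilon E.
\]
Apply Lemma~\ref{lem:Extension} to $G + 3\varepsilon E$ with $\Pi = [-1,1]^d$ and $q = p$. The resulting function $P_{\varepsilon}$
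is polyhedral and positively homogeneous, and $P \preceq P_{\varepsilon} \preceq P + 4\varepsilon p E$. By \eqref{eq:Subdiff},
\[
  \partial F(x) \subseteq \partial P_{\varepsilon}(0) \subseteq \{ V \mid Vv \preceq P(v) + 4\varepsilon p(v) E \;\; \forall v \in \R^d \}.
\]
The sets on the right are compact and decrease to $\partial F(x)$ as $\varepsilon \to 0$. This proves (a).

For $d = 1$ statement (c) is trivial. Let $d = 2$, and let $P''(v)$ exist at $v \ne 0$. Since $P$ is linear along the ray
through $v$, for every state $y^*$ the positive semidefinite matrix $(y^* \circ P)''(v)$ annihilates $v$. Hence
$P''(v) = uu^T \otimes P''(v)[u]$ for a unit vector $u$ orthogonal to $v$, and this tensor is separable.
\end{proof}

For the cone $K_{\square}$ the theorem becomes a statement about ordinary convex sets. Denote by $h_A$ the support function
of a set $A$.

\begin{corollary} \label{crlr:Bodies}
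Let nonempty compact convex sets in $\R^d$ satisfy $A_1 + A_2 = B_1 + B_2$. They can be approximated arbitrarily well in the
Hausdorff metric by four polytopes satisfying the same identity if and only if for almost every $v$ there are matrices
$X_{ij} \in \Sym^d_+$, $i, j \in \{1,2\}$, such that
\[
  h_{A_i}''(v) = X_{i1} + X_{i2}, \qquad h_{B_j}''(v) = X_{1j} + X_{2j}.
\]
For $d \le 2$ such an approximation always exists.
\end{corollary}

\begin{proof}
Let $K = K_{\square}$ be the cone \eqref{eq:SquareCone} and $Y$ be its linear span. The function
$P = (h_{A_1}, h_{A_2}, h_{B_1}, h_{B_2})$ is convex and positively homogeneous. Positively homogeneous polyhedral functions with
values in $Y$ are exactly the quadruples of support functions of polytopes satisfying the identity. Since $K_{\square}$ is
generated by the four vectors $e_i + e_{2+j}$, the stated condition means that $P''(v)$ is separable. Apply
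Theorem~\ref{thrm:Subdiff} with $F = P$ and $x = 0$.
\end{proof}

We close with an example showing that the restriction $d \le 2$ is sharp in both results.

\begin{example}
Let $d = 3$, $\ell = 2$, $y = (x^{(1)}, x^{(2)})$, and
\[
  F(x) = 2|x| \, I_2 - \frac{1}{|x|} \, yy^T, \qquad F(0) = 0.
\]
For a unit vector $z \in \R^2$ the function $F_z = \langle z, F(\cdot) z \rangle$ is positively homogeneous. Its restriction to a
great circle has the form $g(t) = 2 - a\cos^2(t - t_0)$ with $a \in [0,1]$. Since $g'' + g \ge 2 - 2a \ge 0$, the function
$F_z$ is convex on every plane through the origin. Hence $F_z$ and $F$ are convex.

As $y \to 0$, one has $F(y, 1) = 2I_2 + |y|^2 I_2 - yy^T + O(|y|^4)$. Therefore at $x = e_3$ the sum in \eqref{eq:Block} with
$z_1 = e_1$, $z_2 = e_2$ and $z_3 = 0$ equals $-2$, and $F''$ is not separable anywhere in a neighbourhood of $e_3$. Since
$F'(0; \cdot) = F$, Theorem~\ref{thrm:Subdiff} shows that $\partial F(0)$ is not a limit of subdifferentials of polyhedral
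functions.

Now let $A_1$, $A_2$, $B_1$, $B_2$ be the convex bodies with support functions $F_z$ for $z = e_1$, $e_2$,
$(e_1 + e_2)/\sqrt{2}$, $(e_1 - e_2)/\sqrt{2}$, respectively. They are congruent, and both $A_1 + A_2$ and $B_1 + B_2$ have the
support function $\trace F$. At $e_3$ the Hessians of the four support functions have rank one and pairwise distinct ranges.
A positive semidefinite matrix dominated by two of them is zero, so the condition of Corollary~\ref{crlr:Bodies} fails at
$e_3$. As $\Kmin$ is closed, it also fails near $e_3$. Thus, $A_1 + A_2 = B_1 + B_2$, but no four polytopes sufficiently close
to these bodies satisfy the same identity.
\end{example}

\end{document}
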